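\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=2.8cm]{geometry}

\theoremstyle{plain}
\newtheorem*{MR}{Main Result}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{MT}[theorem]{Main Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\linspan}{span}
\newcommand{\T}{\mathbb T}
\newcommand{\ii}{\mathrm i}
\newcommand{\ee}{\mathrm e}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\nrm}[1]{\lvert#1\rvert_{2}}
\newcommand{\PM}{P_{U_M}^{E_M^\perp}}

\begin{document}

\title[Norms of oblique projections via rotation symmetry]
{On the norms of the oblique projections in 1D feedback stabilisation via rotation symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An explicit feedback law of Kunisch and Rodrigues uses the projection onto the span of $M$
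indicator functions, along the orthogonal complement of the first $M$ Laplace eigenfunctions.
Rodrigues and Sturm computed its norm on an interval in three configurations of equally spaced
actuators of fixed total length, two with Dirichlet and one with Neumann conditions, and found it
to be bounded in~$M$.

We give one short, self-contained proof of their three formulas. After reflection to a circle the
actuators are permuted by a rotation, and the computation reduces to the orthogonality of
eigenvectors of that rotation. No trigonometric sum has to be evaluated.

The same argument decides a fourth configuration, which they left open. For Neumann conditions and
disjoint actuators centred at the points $jL/(M+1)$ of $(0,L)$, again of fixed total length, the
norm has exact order~$\sqrt M$.
\end{abstract}

\subjclass[2020]{93D15, 47A75, 47N70}
\keywords{Feedback stabilisation, parabolic equations, oblique projections, translation invariance}

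\maketitle

\section{Introduction}

Kunisch and Rodrigues~\cite{KR} introduced an explicit way of stabilising the equation
\begin{equation}\label{pde}
 \tfrac{\partial}{\partial t}y-\nu\Delta y+a(x,t)y=\sum_{j=1}^M u_j(t)1_{\omega_j}
 \qquad\text{in }(0,L)\times(0,\infty)
\end{equation}
by means of finitely many actuators $1_{\omega_j}$. Here $\nu>0$, and the boundary conditions are
homogeneous, of Dirichlet or of Neumann type. Write
$U_M\coloneqq\linspan\{1_{\omega_1},\dots,1_{\omega_M}\}$, and let $E_M$ be spanned by the first
$M$ eigenfunctions of $-\Delta$ for the chosen boundary conditions. Their control is
$\PM(-\nu\Delta y+ay-\lambda y)$, where $\lambda>0$ and $\PM$ projects onto $U_M$ along
$E_M^\perp$. Their stability criterion is met for all large $M$ as soon as
\begin{equation}\label{goal}
 L^2(0,L)=U_M\oplus E_M^\perp\quad\text{for all }M\ge1,
 \qquad\text{and}\qquad \sup_{M\ge1}\bigl\|\PM\bigr\|<\infty .
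\end{equation}

The actuators should occupy only a prescribed fraction $r\in(0,1)$ of the domain, so one takes
\begin{equation}\label{act}
 \omega_j\coloneqq\bigl(c_j-\tfrac{rL}{2M},\,c_j+\tfrac{rL}{2M}\bigr),\qquad 1\le j\le M,
\end{equation}
with centres $c_j$ depending on $M$. Confirming numerical evidence from~\cite{KR}, Rodrigues and
Sturm proved the following.

\begin{MR}[Rodrigues and Sturm~\cite{RS}]
Fix $L>0$, $r\in(0,1)$, and either boundary condition. For every $M\ge1$ the centres can be chosen
so that the intervals~\eqref{act} are disjoint subsets of $(0,L)$ and so that~\eqref{goal} holds.
\end{MR}

In fact they found the norm exactly in three configurations, recalled in Sect.~\ref{S:main}. Our
purpose is to give a simpler proof of these exact formulas, and hence of the Main Result.

The proof in~\cite{RS} expresses the norm through the least eigenvalue of an $M\times M$ matrix,
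whose entries are then computed in each configuration in turn. This rests on a closed formula for
sums of cosines, applied to two different grids. In the first configuration the least eigenvalue is
identified by separate arguments for $M=2$, $M=3$, and $M\ge4$.

Here we reflect the interval to a circle, where all three configurations become a family of equally
spaced arcs. Averaging over the arcs commutes with the rotation that takes each arc to the next. So
the averages of the exponentials $\ee^{\ii kx}$ are eigenvectors of a unitary map, which gives their
orthogonality. They also have constant modulus on the arcs, which gives their norms. These two
observations replace all the summations, and the double angle formula replaces the case analysis
in~$M$. The orthogonality obtained is the same fact as the diagonality of the matrix in~\cite{RS};
the simplification lies in the way it is reached. With little extra work the argument also answers
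the question raised in~\cite[Rem.~2.4]{RS}; see Theorem~\ref{T:Neuuni}.

The tools are classical. Strang~\cite{Strang} proves the orthogonality of the discrete cosine bases
by recognising them as eigenvectors, in his case of second difference matrices, instead of computing
scalar products. We use the same principle. Unser and Aldroubi~\cite{UA} study oblique projections
between shift-invariant spaces on the line through the angle between the spaces, which they compute
frequency by frequency. Our argument is a finite, periodic analogue. As for later work, the bound
of~\cite{RS} is applied to semilinear equations in~\cite{R}, and Rodrigues and Seifu~\cite{RSe}
prove a counterpart for periodic boundary conditions. No result from these papers enters the proofs
below.

\medskip
Sect.~\ref{S:main} contains the precise statements, and Sect.~\ref{S:proj} the one fact on oblique
projections that we need. The three formulas are proved together in Sect.~\ref{S:proof}.
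Sect.~\ref{S:other}, on which they do not depend, treats the fourth configuration.

\medskip\noindent
\emph{Notation.} The orthogonal projection onto a closed subspace $F$ is $P_F$, and $\|\cdot\|$ is
the operator norm. We put $\sinc t\coloneqq\int_0^1\cos(tx)\dd x$, which equals $\frac{\sin t}{t}$
for $t\ne0$. The integral shows that $\sinc$ is even, and that it is positive and strictly
decreasing on $[0,\frac\pi2]$.

\section{Main results}\label{S:main}

Throughout, $L>0$ and $r\in(0,1)$ are fixed and the actuators are those of~\eqref{act}. We keep the
names used in~\cite{RS} for the two placements of the centres:
\begin{align}
 c_j&=\frac{(2j-1)L}{2M}, &&1\le j\le M, \tag{\texttt{mxe}}\label{mxe}\\
 c_j&=\frac{jL}{M+1}, &&1\le j\le M,\quad\text{where }M\ge\frac{r}{1-r}.
 \tag{\texttt{uni}}\label{uni}
\end{align}
In both, the $\omega_j$ are disjoint and lie in $(0,L)$; the restriction in~\eqref{uni} says
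precisely that the length $\frac{rL}{M}$ is at most the spacing $\frac{L}{M+1}$. Set
\[
 C_r\coloneqq\frac{1}{\sqrt r\,\sinc(\frac{r\pi}{2})}=\frac{\sqrt r\,\pi}{2\sin(\frac{r\pi}{2})}.
\]
The next three statements contain Main Theorems 2.1--2.3 of~\cite{RS}.

\begin{MT}\label{MT1}
For Dirichlet conditions and the placement~\eqref{mxe}, we have $L^2(0,L)=U_M\oplus E_M^\perp$ and
$\|\PM\|<C_r$ for all $M\ge1$. For $M\ge2$,
\begin{equation}\label{normmxe}
 \bigl\|\PM\bigr\|
 =\Bigl(\tfrac{4M^2}{r\pi^2(M-1)^2}\sin^2\bigl(\tfrac{(M-1)r\pi}{2M}\bigr)\Bigr)^{-\frac12},
\end{equation}
and this sequence increases strictly to $C_r$.
\end{MT}

\begin{MT}\label{MT2}
For Dirichlet conditions and the placement~\eqref{uni}, with $M\ge\frac r{1-r}$, we have
$L^2(0,L)=U_M\oplus E_M^\perp$ and
\begin{equation}\label{normuni}
 \bigl\|\PM\bigr\|=\Bigl(\tfrac{4(M+1)}{r\pi^2M}\sin^2\bigl(\tfrac{r\pi}{2}\bigr)\Bigr)^{-\frac12}.
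\end{equation}
This sequence increases strictly to $C_r$.
\end{MT}

\begin{MT}\label{MT3}
All conclusions of Main Theorem~\ref{MT1} also hold for Neumann conditions and the
placement~\eqref{mxe}.
\end{MT}

Main Theorems~\ref{MT1} and~\ref{MT3} give the Main Result. For the remaining combination, the
simulations in~\cite{RS} suggested that the norm might be unbounded. This is so.

\begin{theorem}\label{T:Neuuni}
For Neumann conditions and the placement~\eqref{uni}, with $M\ge\frac r{1-r}$, we have
$L^2(0,L)=U_M\oplus E_M^\perp$ and
\[
 \sqrt{M/r}\le\bigl\|\PM\bigr\|\le C_r\sqrt M .
\]
\end{theorem}

\section{A basic property of oblique projections}\label{S:proj}

The following standard lemma expresses the norm of a projection as the secant of an angle
(cf.~\cite{UA}, and \cite[Lem.~3.3 and Cor.~3.5]{RS} for a matrix version).

\begin{lemma}\label{L:angle}
Let $F$ and $G$ be subspaces of a real Hilbert space $H$, of the same finite positive dimension. If
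\[
 \vartheta\coloneqq\min\bigl\{|P_Fg|_H^2\bigm| g\in G,\ |g|_H=1\bigr\}>0,
\]
then $H=F\oplus G^\perp$, and the projection onto $F$ along $G^\perp$ has norm $\vartheta^{-1/2}$.
\end{lemma}

\begin{proof}
The map $A\coloneqq P_F|_G\colon G\to F$ is injective, hence invertible, and
$\|A^{-1}\|=\vartheta^{-1/2}$. Its adjoint is $A^*=P_G|_F$. For $x\in H$ and $f\in F$, the condition
$x-f\in G^\perp$ reads $A^*f=P_Gx$, and so holds for exactly one~$f$. Thus $H=F\oplus G^\perp$, and
the projection is $(A^*)^{-1}P_G$. Its norm is $\|(A^*)^{-1}\|=\|A^{-1}\|$.
\end{proof}

From now on $\vartheta_M$ denotes this minimum for $F=U_M$ and $G=E_M$.

\section{The cases of Dirichlet and Neumann boundary conditions}\label{S:proof}

\subsection{The averaging operator on the circle}\label{sS:circle}

Rescale the interval to $(0,\pi)$. Identify each function on it with its odd (Dirichlet case) or
even (Neumann case) extension to $\T\coloneqq\mathbb R/2\pi\mathbb Z$, and use the scalar product
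$(f,g)\coloneqq\frac1{2\pi}\int_\T f\bar g\dd x$, with norm $\nrm{\cdot}$. These steps multiply all
scalar products by one constant, so they do not change $\vartheta_M$. An orthonormal basis of $E_M$,
indexed by frequency, is
\begin{align*}
 &e_k=\sqrt2\sin(kx),\quad 1\le k\le M, &&\text{(Dirichlet)},\\
 &e_0=1,\quad e_k=\sqrt2\cos(kx),\quad 1\le k\le M-1, &&\text{(Neumann)}.
\end{align*}

Let $N\coloneqq M$ for~\eqref{mxe} and $N\coloneqq M+1$ for~\eqref{uni}, and put
\[
 \delta\coloneqq\frac{r\pi}{2M},\qquad \rho\coloneqq\frac{rN}{M}\le1,\qquad
 s_k\coloneqq\sinc(k\delta).
\]
The set $\Gamma\coloneqq c_1+\frac\pi N\mathbb Z\subset\T$ has $2N$ points. They are the $\pm c_j$,
together with $0$ and $\pi$ in the case~\eqref{uni}. The arcs $I_c\coloneqq(c-\delta,c+\delta)$,
$c\in\Gamma$, are disjoint and fill the fraction $\rho$ of the circle. For
$f\in L^2(\T;\mathbb C)$, let $Qf$ be the function which on each arc equals the mean of $f$ over
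that arc, and which vanishes off the arcs.

On $(0,\pi)$, the projection $P_{U_M}$ averages in the same way over the $\omega_j$. Also, $Q$
preserves parity because $\Gamma=-\Gamma$, and an odd function has mean zero on the two extra arcs
$I_0$ and $I_\pi$ of~\eqref{uni}. Hence, in the setting of each of the three Main Theorems,
\begin{equation}\label{PQ}
 P_{U_M}f=Qf\qquad\text{for all }f\in E_M.
\end{equation}

\begin{lemma}\label{L:rot}
Let $\varphi_k(x)\coloneqq\ee^{\ii kx}$ for $k\in\mathbb Z$. Then
\begin{itemize}
 \item[(a)] $Q\varphi_k=s_k\varphi_k(c)$ on each arc $I_c$, and $\nrm{Q\varphi_k}^2=\rho s_k^2$;
 \item[(b)] $(Q\varphi_k,Q\varphi_l)=0$ whenever $0<|k-l|<2N$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The mean of $\varphi_k$ over $I_c$ is
$\varphi_k(c)\frac1{2\delta}\int_{-\delta}^{\delta}\ee^{\ii kt}\dd t=s_k\varphi_k(c)$. So
$Q\varphi_k$ has modulus $|s_k|$ on the fraction $\rho$ of the circle, and is zero elsewhere.

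(b) Rotation by $\frac\pi N$ permutes the arcs. Therefore the unitary operator
$f\mapsto f(\cdot+\frac\pi N)$ commutes with $Q$. It multiplies $\varphi_k$, and hence $Q\varphi_k$,
by $\ee^{\ii k\pi/N}$. Thus $(Q\varphi_k,Q\varphi_l)=\ee^{\ii(k-l)\pi/N}(Q\varphi_k,Q\varphi_l)$,
and the factor differs from~$1$.
\end{proof}

\subsection{Proof of the Main Theorems~\ref{MT1}, \ref{MT2}, and~\ref{MT3}}

We first pass from exponentials to eigenfunctions.

\begin{theorem}\label{T:orth}
In the setting of any of the three Main Theorems, the $M$ functions $P_{U_M}e_k$ are mutually
orthogonal, and
\[
 \nrm{P_{U_M}e_k}^2=\begin{cases}\rho s_k^2,&k<N,\\ 2\rho s_N^2,&k=N.\end{cases}
\]
\end{theorem}

\begin{proof}
By~\eqref{PQ} we may work with $Qe_k$. We have $e_0=\varphi_0$, while for $k\ge1$ the function $e_k$
is a combination of $\varphi_k$ and $\varphi_{-k}$ with coefficients of modulus $1/\sqrt2$.

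If $0\le l<k\le N$, then $0<k\pm l<2N$, so $Qe_k\perp Qe_l$ by Lemma~\ref{L:rot}(b). If $0<k<N$,
then also $Q\varphi_k\perp Q\varphi_{-k}$. Hence Lemma~\ref{L:rot}(a) gives
$\nrm{Qe_k}^2=\rho s_k^2$ for every $k<N$.

The index $k=N$ occurs only for Dirichlet conditions and~\eqref{mxe}. There $e_N=\pm\sqrt2$ at each
point of $\Gamma$, so by Lemma~\ref{L:rot}(a) we have $Qe_N=\pm\sqrt2\,s_N$ on each arc.
\end{proof}

\begin{proof}[Proof of the Main Theorems]
By orthogonality, $\vartheta_M=\min_k\nrm{P_{U_M}e_k}^2$. Since $M\delta=\frac{r\pi}2<\frac\pi2$,
\[
 s_0>s_1>\dots>s_M=\sinc(\tfrac{r\pi}2)>0 .
\]
Every value in Theorem~\ref{T:orth} therefore exceeds $rs_M^2=C_r^{-2}$ (for~\eqref{uni}, note that
$\rho>r$). Lemma~\ref{L:angle} now gives the direct sum and $\|\PM\|=\vartheta_M^{-1/2}<C_r$. This
already proves the Main Result.

The exact formulas concern $N\ge2$. Then $N-1$ is one of the indices, and among the indices $k<N$ it
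gives the least value. The index $k=N=M$, when present, gives a larger one, because
$M-1\ge\frac M2$ and the double angle formula yield
\[
 s_{M-1}\le\sinc(\tfrac{r\pi}{4})=\frac{s_M}{\cos(\frac{r\pi}{4})}<\sqrt2\,s_M .
\]
Consequently
\[
 \vartheta_M=\rho s_{N-1}^2=
 \begin{cases}
  r\sinc^2\bigl((1-\frac1M)\frac{r\pi}2\bigr)&\text{for~\eqref{mxe}},\\[3pt]
  r\,(1+\frac1M)\sinc^2(\frac{r\pi}2)&\text{for~\eqref{uni}},
 \end{cases}
\]
which is~\eqref{normmxe} and~\eqref{normuni}, respectively. Both expressions decrease strictly to
$C_r^{-2}$ as $M$ grows.
\end{proof}

\begin{remark}
The matrix $[\Theta(c)]$ of~\cite{RS} is the Gram matrix of the functions $P_{U_M}e_k$. Thus we have
also recovered the assertions of~\cite[Thms.~4.4, 4.5, and~5.2]{RS} that in these three
configurations it is diagonal and its least eigenvalue is simple.
\end{remark}

\section{The uniform location under Neumann boundary conditions}\label{S:other}

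In this configuration Lemma~\ref{L:rot} still holds, but~\eqref{PQ} fails, since an even function
need not have mean zero on $I_0$ and $I_\pi$. We measure what is lost on these two arcs.

\begin{proof}[Proof of Theorem~\ref{T:Neuuni}]
We use the notation of Sect.~\ref{sS:circle}, with $N=M+1$. To $f=\sum_{k=0}^{M-1}a_ke_k$ associate
$g\coloneqq\sum_{k=0}^{M-1}s_ka_ke_k$. The map $f\mapsto g$ is a bijection of $E_M$, and
\begin{equation}\label{fg}
 s_M\nrm f\le\nrm g\le\nrm f .
\end{equation}
By Lemma~\ref{L:rot}, $Qf=g(c)$ on $I_c$ and $\nrm{Qf}^2=\rho\nrm g^2$. We obtain $P_{U_M}f$ by
setting $Qf$ to zero on $I_0$ and $I_\pi$, each of which fills the fraction $\frac\rho{2N}$ of the
circle. Hence
\begin{equation}\label{loss}
 \nrm{P_{U_M}f}^2=\frac\rho N\Bigl(N\nrm g^2-\frac{g(0)^2+g(\pi)^2}{2}\Bigr).
\end{equation}

Write $g=g_0+g_1$, where $g_p$ collects the terms with $k\equiv p\pmod 2$. Then
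$g(\pi)=g_0(0)-g_1(0)$. The sum of $e_k(0)^2$ over the indices of parity $p$ counts the integers of
that parity in $[1-M,M-1]$. It is therefore $M$ if $p\equiv M-1$, and $M-1$ otherwise. By the
Cauchy--Schwarz inequality,
\[
 \frac{g(0)^2+g(\pi)^2}{2}=g_0(0)^2+g_1(0)^2\le M\bigl(\nrm{g_0}^2+\nrm{g_1}^2\bigr)=M\nrm g^2 .
\]
Equality holds when $g$ is the sum of $e_k(0)e_k$ over the indices $k\equiv M-1\pmod2$.

As $N-M=1$ and $\frac\rho N=\frac rM$, identity~\eqref{loss} gives
$\nrm{P_{U_M}f}^2\ge\frac rM\nrm g^2$, with equality for some $f\ne0$. By~\eqref{fg},
\[
 \frac{r}{M}\,s_M^2\le\vartheta_M\le\frac rM .
\]
Since $rs_M^2=C_r^{-2}$, Lemma~\ref{L:angle} completes the proof.
\end{proof}

\end{document}
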